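# How many prices does an equilibrium cycle contain? A square law in ride hailing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walunj, Singhal, Kavitha and Nair model two ride-hailing platforms as two-sided queues that compete in static prices, with passengers split according to the probability of taking a ride. In the limit where the driver abandonment rate $\beta$ vanishes, they find parameters with no pure equilibrium, and an interval of prices that they call an equilibrium cycle. We study the exact equilibria for these parameters and small $\beta>0$, assuming an analytic passenger response function. Every symmetric Nash equilibrium randomizes over finitely many prices, and we count them. A subinterval $[p,q]$ of the cycle that ends below its top contains $D^{-2+o(1)}=\exp((2I+o(1))/\beta)$ of these prices. Here $D$ is the probability that a platform has no waiting driver when both charge $q$, and $I$ is an explicit Poisson rate function. Market shares vary on a price scale of order $D$, so the mean spacing of the equilibrium prices is about the square of that scale.

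## I. Introduction

In the duopoly of [1], waiting drivers abandon at rate $\beta$, and passengers divide themselves so as to equalize the probability of taking a ride. For $\beta>0$ the revenues are continuous, but they are defined only implicitly. The analysis in [1] therefore passes to the limit $\beta\to0$. The limiting revenues are explicit and discontinuous, and undercutting can sweep out a whole interval of prices, the *equilibrium cycle*.

We ask how many prices the platforms actually use before the limit is taken. The discontinuity is smoothed out by the rare event that a platform runs out of drivers. Its probability $D$ is exponentially small in $1/\beta$, and it sets the finest price scale on which the market shares vary. One might therefore expect about $1/D$ prices. The answer is $1/D^2$.

Our results assume an analytic response function and parameters for which the cycle exists.

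- Every symmetric equilibrium has finite support when $\beta$ is small, and the support fills out the cycle as $\beta\to0$ (Theorem 1).
- We find the exact exponential growth rate of the number of prices in every subinterval that ends below the top of the cycle (Theorem 2). The rate is the same for all symmetric equilibria.
- We obtain the corresponding lower bound for the whole support, and show that it is sharp when the price cap binds strictly.

Section II recalls the model, and Section III states the theorems. Section IV develops the lemmas behind them, and Section V concludes. The proofs are in Appendices A and B.

### Literature Review

The model and the cycle are due to [1]. The sequel [2] gives a mixed equilibrium of the limit game and relates the limit to approximate equilibria for $\beta>0$. The cycle is developed as a general solution concept in [3]. The limit game has the form of a capacity-constrained price duopoly, whose mixed equilibrium is classical [4], [5]. The limiting distribution in Theorem 1 is thus not new.

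It is also well known that analytic payoffs force discrete supports. See Karlin [6] for zero-sum games, Sinitsyn [7] for price competition, and Ewerhart [8] and Kuang and Lu [9] for contests. That argument does not say how large a finite support is.

A similar counting problem arises for capacity-achieving channel inputs. Dytso et al. [10] bound the number of atoms from above by counting complex zeros, and we borrow this idea. Abbott and Machta [11] argue heuristically that those atoms are denser than the noise scale. We know of no earlier estimate of the support size in the present game. Our lower bound comes from a phase mismatch at the complex branch points of the Wardrop split, and it needs no closed form for the payoffs.

## II. Model and Preliminaries

### A. Platforms and passenger split

Drivers join each platform at effective rate $e$, and each waiting driver abandons at rate $\beta$. Platform $i$ posts a price $\phi_i\in[0,\phi_h]$ and receives passengers at rate $\lambda_i$, where $\lambda_1+\lambda_2=\Lambda$. A passenger accepts the price with probability $f(\phi_i)$. Put $\rho_i=\lambda_if(\phi_i)$. By [1, Lemma 1], the number of waiting drivers has stationary law $\pi_{\rho_i}$, where

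$$\pi_\rho(n)=D(\rho)\prod_{j=1}^n\frac{e}{\rho+j\beta}.\tag{1}$$

The normalizing constant $D(\rho)$ is the probability of finding no driver. The throughput is $T(\rho)=\rho(1-D(\rho))$, and platform $i$ earns $\phi_iT(\rho_i)$.

The Wardrop split equalizes the served fractions $f(\phi_i)(1-D(\rho_i))$. If that is impossible, the better platform receives all passengers. This is the QoS metric $\mathcal B$ of [1], and the split is unique [1, Lemma 2].

### B. The equilibrium cycle

Let $m(\phi)=(\Lambda f(\phi)-e)\phi$. Let $\phi_U$ maximize $m$ on $[0,\phi_h]$, and put $m^*=m(\phi_U)$ and $\phi_L=m^*/e$. We assume the following throughout.

**A.1** On $[0,\phi_h]$, $f$ is positive, concave and strictly decreasing, with $f(0)=1$. It is real-analytic on a neighbourhood of this interval.

**A.2** $e<\Lambda$ and $\Lambda f(\phi_U)<2e$.

Both response functions used as examples in [1] satisfy A.1. Assumption A.2 is the regime of [1, Theorem 5], in which $[\phi_L,\phi_U]$ is an equilibrium cycle of the limit game. The function $m$ is strictly concave, and $e<\Lambda f<2e$ on the cycle.

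We use one more fact from [1, Theorem 3]. If $\phi_1<\phi_2$ and $\Lambda f(\phi_2)<2e$, then as $\beta\to0$,

$$T(\rho_1)\to\min\{e,\Lambda f(\phi_1)\},\qquad T(\rho_2)\to(\Lambda f(\phi_2)-e)^+.\tag{2}$$

## III. Duopoly with Impatient Drivers

A symmetric equilibrium is a price distribution $\mu_\beta$ that is a best response to itself. Both theorems below hold for every choice of the equilibria $\mu_\beta$ (proofs in Appendix A).

**Theorem 1.** *Assume A.1–A.2. A symmetric equilibrium exists for every $\beta>0$. As $\beta\to0$, its payoff tends to $m^*$, the endpoints of its support tend to $\phi_L$ and $\phi_U$, and its distribution function tends to*

$$F^*(\phi)=\frac{e\phi-m^*}{e\phi-m(\phi)},\qquad \phi\in[\phi_L,\phi_U].\tag{3}$$

*For all small $\beta$, its support is finite.*

Let $N_\beta[p,q]$ be the number of atoms of $\mu_\beta$ in $[p,q]$. Define $I(\rho)=e-\rho+\rho\log(\rho/e)$ for $\rho\le e$, and $I(\rho)=0$ for $\rho>e$.

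**Theorem 2.** *Assume A.1–A.2. Let $\phi_L\le p<q\le\phi_U$ with $m'(q)>0$, which is automatic if $q<\phi_U$. Then*

$$\lim_{\beta\to0}\beta\log N_\beta[p,q]=2I\big(\Lambda f(q)/2\big).\tag{4}$$

*Equivalently, $N_\beta[p,q]=D(\Lambda f(q)/2)^{-2+o(1)}$.*

Letting $q\uparrow\phi_U$ shows that the whole support has at least $D(\Lambda f(\phi_U)/2)^{-2+o(1)}$ points. If $m'(\phi_h)>0$, the proof gives the matching upper bound for the whole support.

The exponent in (4) increases strictly with $q$. Higher prices leave more drivers idle, which makes shortages rarer and the equilibrium finer. For example, take $f(\phi)=1-\phi$, $\Lambda=1$ and $e=\phi_h=1/2$. The cycle is $[1/8,1/4]$, and the exponent rises across it from about $0.008$ to about $0.034$.

## IV. Branch Points and the Loss from Deviating

From now on we rescale time so that $e=1$. We describe a price by its *log-price* $a=-\log f(\phi)$. Let $J$ be a compact interval of log-prices that contains the cycle in its interior and on which $1<\Lambda\exp(-a)<2$. It may extend slightly past the cap.

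The constants $c,C>0$ do not depend on $\beta$ or on the equilibrium. The letter $P$ denotes a quantity $C\beta^{-C}$. All three may change from line to line. All statements are for small $\beta$, and all $o(1)$ terms are uniform.

### A. The scale of the Wardrop split

Let $\tau(a,b)$ be the throughput at log-price $a$ against log-price $b$. Put

$$\rho_0(b)=\tfrac12\Lambda\exp(-b),\qquad w(b)=2D(\rho_0(b)),\qquad \Delta=|a-b|+w(b),$$

$$\kappa=\partial_b\tau,\qquad \vartheta=-(\partial_a+\partial_b)\tau .$$

The next two lemmas are proved in Appendix B.

**Lemma 1.** *At all prices, $\tau$ is nonincreasing in $a$ and nondecreasing in $b$. For $a,b\in J$:*

*(i) $w$ is decreasing, $\beta\log w(b)\to-I(\rho_0(b))$, and $w(a)/w(b)\to1$ if $|a-b|=o(\beta)$.*

*(ii) $\kappa$ is positive and symmetric, and $0\le\vartheta\le\Lambda\exp(-a)$. Moreover, $\vartheta\to0$ if $b-a\ge c$.*

*(iii) $\tau$ stays holomorphic and bounded when $a-b$ and $b$ are given complex increments of size at most $\beta^4\Delta$ and $\beta^4$, respectively. In particular, $|\partial_a^j(\partial_a+\partial_b)^k\tau|\le P\Delta^{-j}$ for $j+k\le3$.*

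*(iv) Fix $\eta>0$. If $|a-b|\le\exp(-\eta/\beta)$, then $c\beta/\Delta\le\kappa\le C\beta/\Delta$ and $|\partial_a\kappa|\le C\beta/\Delta^2$. Also, $\tau(\cdot,b)$ is holomorphic within distance $c\Delta$ of $a$, with $|\partial_a^2\tau|\le C\beta/\Delta^2$ there. These constants depend on $\eta$.*

The function $\tau(\cdot,b)$ has branch points near $b\pm iw(b)$. A change of coordinate places them exactly on two horizontal lines.

**Lemma 2.** *There is an increasing analytic coordinate $t$ on $J$ with the following properties. Its inverse $\alpha$ extends holomorphically to $\{\operatorname{Re}z\in t(J),\,|\operatorname{Im}z|<2\}$, with $\alpha'(z)=(1+o(1))\,w(\alpha(\operatorname{Re}z))$. For $b\in J$, the function $\tau(\alpha(z),b)$ is holomorphic there, except on the vertical slits running outwards from $t(b)\pm i$. For bounded $\zeta=z-t(b)$ and $\nu=\log(1/\rho_0(b))$,*

$$-(\partial_a^2\tau)(\alpha(z),b)=\frac{\beta}{\nu\,w(b)^2}\cdot\frac{-\zeta+o(1)}{(1+\zeta^2)^{3/2}}.\tag{5}$$

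### B. Flat atoms

Fix a symmetric equilibrium $\mu$ with payoff $v$. The loss from deviating to $a$, divided by the price, is

$$V(a)=\frac{v}{\phi(a)}-\int\tau(a,b)\,d\mu(b).$$

It is nonnegative at feasible prices and vanishes at the atoms. At an atom $V'=0$, except at the cap, where $V'\le0$. We have

$$V'=U+R,\qquad U(a)=\int\kappa(a,b)\,d\mu(b),\qquad R(a)=(v/\phi)'(a)+\int\vartheta(a,b)\,d\mu(b).\tag{6}$$

Fix $q$ as in Theorem 2, and fix $\gamma\in(0,1/8)$. Call an atom *regular* if its price is at most $q$ and is below the cap. Lemmas 3–7 are proved in Appendix A.

**Lemma 3.** *(i) For all $a\in J$, $\int\Delta^{-1}d\mu(b)\le P$. Hence $|R'|\le P$, and $\mu[a-s,a+s]\le P(s+w(a))$ for $s\le\beta^2$.*

*(ii) There are constants $L,\eta>0$ such that $r=\exp(-\eta/\beta)$ satisfies $r^{-2}\le w^{-1/2}$ on $J$, and the following holds. At every regular atom $a$, with $w=w(a)$ and $M=\mu[a-Lw,a+Lw]$,*

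$$M\ge w^{1+\gamma},\qquad \mu[a-s,a+s]\le C(s/w)^{1+\gamma}M\quad(w\le s\le r).$$

Put $H(z)=V''(\alpha(z))$. When discussing $H$, we identify atoms with their $t$-coordinates and measure lengths in $t$. A regular atom $x$ is *flat* if $|H|\le\beta^2M/w^2$ on $[x-1,x+1]$. A *run* is a closed interval with atoms as endpoints, all of whose atoms are flat.

**Lemma 4.** *At a regular atom $x$, we have $|H(z)|\le C\beta M/w^2$ for $|\operatorname{Re}z-x|\le4$ and $|\operatorname{Im}z|\le1/2$. If $x$ is flat, then every point of $[x-20,x+20]$ is within $o(1)$ of an atom, and every non-atom $x'\in[x-10,x+10]$ satisfies*

$$|H(x'+i)|\ge1,\qquad \big|\arg H(x'+i)-\tfrac\pi2\big|\le\tfrac\pi4+o(1).\tag{7}$$

**Lemma 5.** *For every $q'\in[\phi_L,q)$, the prices in $(q',q)$ contain a run on which $w$ is constant up to a factor $1+o(1)$, and whose length is $\ell\ge w^{2\gamma-1}/P$.*

### C. Winding

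By Lemmas 1 and 2, there is $K=\exp(C/\beta)$ such that $|H(z)|\le K\min\{1,\delta(z)\}^{-3/2}$. Here $\delta(z)$ is the distance from $z$ to the points $x_j\pm i$, where $x_j$ ranges over the atoms. Define

$$d(x)=\log\frac{K^2}{\max_{[x-1,x+1]}|H|},\qquad \Psi(x)=\int_0^1\log|H(x+iy)|\,dy .$$

Call $x$ *generic* if it is not an atom and $H$ has no zero on the segment $[x,x+i]$. For such $x$, let $A(x)$ be the increment of $\arg H$ along this segment. Near a run, $\Psi$ is continuous and piecewise smooth. The Cauchy–Riemann equations give $\Psi'=A$, as in Littlewood's lemma.

**Lemma 6.** *(i) Let $x<x'$ be generic points within distance 10 of the same run. Suppose $[x,x']$ contains $N$ atoms. Suppose $H$ has $Z$ zeros in $[x,x']\times(-1,1)$, of which $Z_+$ lie above the real axis. Then*

$$|A(x')-A(x)-\pi(Z-2N)|\le\pi,\qquad A(x')\ge A(x)+2\pi Z_+-3\pi.\tag{8}$$

*(ii) Within distance 1 of a flat atom, $A\ge-P$, $|\Psi|\le P/w$ and $d\le P/w$.*

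**Lemma 7.** *The run of Lemma 5 contains an interval of length $c\ell$ on which $\Psi\le-c\ell$.*

These two lemmas explain the square. The argument of $V$ is fixed on the real axis, and (7) constrains the argument of $V''$ on the line $\operatorname{Im}z=1$. The two are compatible only if the loss decays exponentially in one direction or the other along a run. Over about $1/w$ units, $-\Psi$ therefore reaches about $1/w$. A loss this small requires about $1/w$ atoms in each unit.

## V. Conclusion

For analytic response functions and small $\beta$, every symmetric equilibrium replaces the cycle by a finite set of prices. Below the top of the cycle, its size is the inverse square of the driver unavailability probability, to exponential order. This structure is invisible in the limit game.

We have not treated asymmetric equilibria. Also, when $m'(\phi_U)=0$, the limiting density vanishes at $\phi_U$, and our upper bound does not cover a shrinking neighbourhood of that point.

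## Appendix A

**Proof of Theorem 1:** The payoffs are continuous and symmetric, so existence follows from Glicksberg's fixed point theorem [12].

By monotonicity and (2), the price $\phi_U$ guarantees $m^*-o(1)$. Since throughput is at most 1, the support lies above $\phi_L-o(1)$. Pass to a subsequence along which $v$, the top of the support, and $\mu_\beta$ converge. Let $F$ be the limiting distribution function.

Suppose $F$ has an atom at $\phi$. Given that both prices are within $\delta$ of $\phi$, a platform's mean throughput is at most $\Lambda f(\phi-\delta)/2$, by symmetry. Moving this part of its strategy to $\phi-2\delta$ gives $\min\{1,\Lambda f(\phi-2\delta)\}-o(1)$ instead. Against other rival prices, throughput does not fall. Since $\Lambda f(\phi)<2$, the gain stays bounded away from zero as $\delta\to0$, while the price cut costs at most $3\delta$. This contradiction shows that $F$ is continuous.

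By (2) and monotonicity, the expected revenue now converges, uniformly for prices above $\phi_L-c$, to

$$\phi\big[(1-F)\min\{1,\Lambda f\}+F(\Lambda f-1)^+\big].$$

At the limit of the top of the support, this equals $\max\{m,0\}\le m^*$. Hence that point is $\phi_U$, and $v\to m^*$. The equilibrium inequalities become $F\ge F^*$, with equality on the support of $F$. Since $(F^*)'>0$ wherever $m'>0$, this forces $F=F^*$.

Finally, $V$ is analytic on $J$ and positive at its left end. It therefore has finitely many zeros. ∎

**Proof of Lemma 3:** Let $B$ be an interval of length $2s$, where $w\le s\le\exp(-c/\beta)$. For $\sigma\le s$, Cauchy–Schwarz shows that the pairs in $B^2$ at distance at most $\sigma$ have mass at least $c\mu(B)^2\sigma/s$. Summing over dyadic $\sigma\in[w,s]$ and using Lemma 1(iv), we get

$$\iint_{B^2}\kappa\,d\mu\,d\mu\ge c\beta\log(s/w)\,\mu(B)^2/s.\tag{9}$$

*Part (i).* Put $\eta_0=\frac12\min_JI(\rho_0)$ and $r_0=\exp(-\eta_0/\beta)$. By (6), $U\le C$ at every atom. So (9) gives $\mu(B)\le Cr_0$ for all intervals $B$ of length $r_0$.

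At an atom $a$, the part of $\int\Delta^{-1}d\mu$ with $|a-b|\le r_0$ is at most $CU/\beta$. The rest is at most $C\log(1/r_0)$. Replacing a general $a$ by its nearest atom at most doubles $\Delta$, so the bound holds on all of $J$. The bound on $R'$ follows from Lemma 1(iii).

*Part (ii), Step 1: $U$ is bounded below.* At a regular atom, Theorem 1 and Lemma 1(ii) give

$$U(a)=-R(a)\ge\frac{m^*\phi'}{\phi^2}-\Lambda fF^*-o(1)=(2-\Lambda f)\frac{dF^*}{da}-o(1)\ge c_1>0 .$$

The second equality comes from differentiating $m^*/\phi=1-F^*(2-\Lambda f)$ in $a$. The last inequality uses $m'(q)>0$.

*Step 2: distant prices contribute little.* Let $s_1=\exp(-\eta_1/\beta)$ with $\eta_1<\eta_0/3$. On an interval of length $r_0$ at distance at least $s_1$ from $a$, the function $\kappa(a,\cdot)$ oscillates by at most $Pr_0/s_1^2=o(1)$. Writing $J=[b_-,b_+]$, we obtain

$$\int_{|a-b|>2s_1}\kappa\,d\mu\le C\big[\tau(a,b_+)-\tau(a,a+s_1)+\tau(a,a-s_1)-\tau(a,b_-)\big]+o(1).$$

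When the log-prices differ by $s_1$, the cheaper platform has $D\ge cs_1$, by (13) in Appendix B. By (12), its throughput is then at least $1-C\sqrt{\eta_1}$. Total throughput is at most $\Lambda\exp(-a)$, and $\tau(a,b_-)\to\Lambda\exp(-a)-1$. So the bracket is at most $C\sqrt{\eta_1}$.

Fix $\eta_1$ so small that $\int_{|a-b|\le2s_1}\kappa\,d\mu\ge c_1/2$. Put $B_\sigma=[a-\sigma,a+\sigma]$ and $g(\sigma)=\mu(B_\sigma)/\sigma$. There are $O(1/\beta)$ dyadic scales between $w$ and $2s_1$, so Lemma 1(iv) gives $g(\sigma_0)\ge c$ for some $\sigma_0\in[w,2s_1]$.

*Step 3: descent to scale $w$.* Put $r=s_1^{\gamma/3}$, which satisfies $r^{-2}\le w^{-1/2}$. Let $s$ maximize $g(\sigma)\sigma^{-\gamma}$ on $[Lw,r]$. Step 2 gives $g(s)\ge c_Ls^\gamma r^{-3}$, with $c_L>0$ depending on $L$.

For an atom $a'\in B_s$, (6) and part (i) give $U(a')\le U(a)+Ps$. Hence

$$\int_{B_s}\kappa(a',b)\,d\mu(b)\le\int_{B_{2s}}\kappa(a,b)\,d\mu(b)+\int_{B_{2s}^c}|\kappa(a',b)-\kappa(a,b)|\,d\mu(b)+Ps .$$

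We split the right side into three ranges.

- The range $|a-b|\le Lw$ contributes at most $C\beta M/w$.
- The range $Lw<|a-b|\le r$ contributes at most $C\beta g(s)$, by Lemma 1(iv) and $g(\sigma)\le g(s)(\sigma/s)^\gamma$.
- The range $|a-b|>r$ contributes at most $Ps/r^2=o(\beta g(s))$, by Lemma 1(iii).

Average over $a'$ with respect to $\mu$ on $B_s$, and apply (9). This gives

$$c\log L\cdot g(s)\le Cg(s)+CM/w,$$

with $c,C$ independent of $L$. For $L$ large, $g(s)\le CM/w$. Both claims now follow from the choice of $s$ and the lower bound on $g(s)$. ∎

**Proof of Lemma 4:** Express $\mu/M$ in the coordinate $t-x$, and normalize $H$ by the factor $\nu w^2/(\beta M)$. Consider the contributions to the normalized $H$ at bounded distance from $x$.

By Lemma 1(iii), the term $(v/\phi)''$ and the atoms whose log-price is more than $r$ away contribute at most $Pr^{-2}w^2/M=o(1)$. By Lemmas 1(iv) and 3(ii), the other atoms at $t$-distance more than $Y$ contribute $O(Y^{\gamma-1})$, for large $Y$. The remaining atoms are described by (5). This proves the first claim.

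Now take any sequence of flat atoms with $\beta\to0$. Along a subsequence, the normalized measures converge vaguely to some $\mu_\infty\ne0$ with $\mu_\infty[-Y,Y]\le CY^{1+\gamma}$ for $Y\ge1$. Put $k(u)=(1+u^2)^{-1/2}$. Flatness gives $k'*\mu_\infty=0$ on $[-1,1]$, and hence on $\mathbb R$ by analyticity.

The Fourier transform of $k$ is the Bessel function $2K_0(|\xi|)$, which is smooth and positive for $\xi\neq0$. So every Schwartz function with compact spectrum avoiding 0 has the form $k'*\psi$ with $\psi$ Schwartz. It follows that $\widehat{\mu_\infty}$ is supported at 0, and $\mu_\infty$ has a polynomial density. The growth bound makes this density a positive constant. In particular, the atoms become dense.

Finally, $|k'(u+i)|\asymp|u|^{-3/2}$ as $u\to0$. Its argument tends to $\pi/4$ from the left and to $-5\pi/4\equiv3\pi/4$ from the right. Fix a small $\delta$. The atoms within $\delta$ of $x'$ contribute terms whose arguments are within $\pi/4+O(\delta)+o(1)$ of $\pi/2$. Their total modulus tends to infinity, because $|u|^{-3/2}$ is not Lebesgue integrable. All other contributions stay bounded. Letting $\delta\to0$ gives (7), since $\beta M/w^2\ge1$. ∎

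**Proof of Lemma 5:** By Theorem 1, a fixed compact subinterval of the prices $(q',q)$ contains an interval $W$ of log-prices with length $\beta^2$ and $\mu(W)\ge c\beta^2$. Let $\chi$ be a cutoff equal to 1 on the double of $W$ and supported on its triple, with $0\le\chi\le1$ and $|\chi'|\le P$. On that triple, $w$ is constant up to a factor $1+o(1)$.

Let $0\le s\le(L+3)w$. By the symmetry of $\kappa$,

$$\iint\chi(a)[\kappa(a+s,b)-\kappa(a-s,b)]\,d\mu\,d\mu$$

equals the double integral of

$$\chi(b)[\kappa(a+s,b)-\kappa(a,b-s)]+(\chi(a)-\chi(b))[\kappa(a+s,b)-\kappa(a,b)].$$

By Lemma 1(iii), both terms are at most $Ps/\Delta$ in modulus. Lemma 3(i) and (6) then give $\big|\int\chi(a)[V'(a+s)-V'(a-s)]\,d\mu\big|\le Ps$. Integrating twice in $s$, and using $V=0$ on the support, we find

$$\int\chi(a)\int_{|h|\le(L+3)w}V(a+h)\,dh\,d\mu(a)\le Pw^3.\tag{10}$$

Let $a\in W$ be an atom that is not flat, and put $\psi(u)=V(a+wu)/(\beta M)\ge0$. Lemma 4 and $\psi(0)=\psi'(0)=0$ bound $\psi$ in $C^3[-2,2]$. On the other hand, $\|\psi''\|_\infty\ge c\beta$. The interpolation inequality $\|\psi''\|_\infty\le C\|\psi\|_1^{1/4}\|\psi\|_{C^3}^{3/4}$ gives $\|\psi\|_1\ge c\beta^4$.

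The atoms within $Lw$ of $a$ therefore contribute at least $c\beta^5M^2w\ge w^{3+2\gamma}/P$ to (10). Hence a maximal $3Lw$-separated set of non-flat atoms in $W$ has at most $Pw^{-2\gamma}$ elements.

Remove their $3Lw$-neighbourhoods, which have total mass at most $Pw^{1-2\gamma}=o(\beta^2)$. One of the remaining intervals has mass at least $w^{2\gamma}/P$. The convex hull of its atoms is a run, and Lemma 3(i) gives the stated length. ∎

**Proof of Lemma 6:** *Part (i).* Follow the line $\operatorname{Im}z=1$ from left to right, passing just below each branch point. At each of them, (5) shows that $\arg H$ falls from about $\pi/4$ to about $3\pi/4-2\pi$. Between them, (7) applies. The total increment is therefore $-2\pi N$, with an error of at most $\pi/2+o(1)$.

Apply the argument principle to $[x,x']\times[0,1]$, indented above the real zeros. This gives the first inequality. By Lemma 4, none of these atoms is the cap, so each is a zero of $V$ of order at least two. Rolle's theorem gives $H$ at least $2N-2$ real zeros in $[x,x']$, and the second inequality follows.

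*Part (ii).* We use the standard estimates collected in Lemma 8 of Appendix B. A regular atom with $d>\beta^{-2}$ is flat, because $M\ge w^{1+\gamma}$. The lowest atom is not flat, by Lemma 4. So, given a flat atom $x$, there is a last atom $x_0\le x$ with $d(x_0)\le\beta^{-2}$. Either $x_0=x$, or the atoms of $(x_0,x]$ form a run that starts within $o(1)$ of $x_0$.

By Lemma 8(i), some generic $x'\in[x_0-3,x_0-2]$ is at distance at least $1/P$ from all atoms. Lemma 8(iii) gives $|A(x')|+|\Psi(x')|\le P$. By (8), $A\ge-P$ on $[x',x+1]$. Since $w$ is decreasing, this interval has length at most $C/w$, with $w$ evaluated at $x$. Hence $\Psi\ge-P/w$ on it, and Lemma 8(ii) completes the proof. ∎

**Proof of Lemma 7:** By (8), the run is covered by three intervals. On the first, $A\le-1$. On the third, $A\ge1$. On the middle one, $|A|\le1+3\pi$, and $H$ has at most $C$ zeros above it with $0<y<1$.

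If an outer interval has length at least $\ell/3$, the claim follows from $\Psi'=A$ and $\Psi\le P$. Otherwise there is an interval $S$ of length $c\ell$ on which $|A|\le C$, and above which $H$ has no zeros with $0<y<1$.

*Step 1: the argument of $H$.* Let $n(x)$ count the atoms of $S$ up to $x$. On $S\times(0,1)$, choose a branch $\theta$ of $\arg H$ with boundary values $-2\pi n(x)+O(1)$ on the top side. Since $|A|\le C$, the same formula holds on the bottom side. Let $\theta_0$ be the Poisson integral in the strip $0<y<1$ with data $-2\pi n$ on both boundary lines.

By Lemmas 6(ii) and 8(i), we may take the endpoints of $S$ to be generic and at distance at least $w^2$ from all atoms. Lemma 8(iii) then gives $|\theta-\theta_0|\le w^{-C}$ on the vertical sides. Seen from above the middle third of $S$, those sides have harmonic measure at most $\exp(-c\ell)$. Thus $\theta-\theta_0=O(1)$ there. From now on, $x$ lies in the middle quarter of $S$.

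The function $\Omega=-\partial_x\theta_0$ is a sum of Poisson kernels, one pair for each atom. So it is positive and harmonic. Put $z_0=x+i/2$ and $\Omega_0=\Omega(z_0)$. Lemma 4 shows that $\Omega_0\to\infty$. By symmetry, $\partial_y\theta_0=0$ on $y=1/2$. Since $H'/H=\partial_y\theta+i\partial_x\theta$, Harnack's inequality gives

$$H'(z)/H(z)=-i\Omega_0+O(1+\Omega_0|z-z_0|)\qquad(|z-z_0|\le1/4).$$

*Step 2: comparison of $V$ with $H$.* On $y=1/2$ we have $\partial_x\log|H|=O(1)$. For $0<y\le1/2$ we have $\partial_y\log|H|\ge\Omega-C/y$. Moreover, $\Omega(x'+iy)\ge c\Omega_0$ if $|x'-x|\le2$ and $1/4\le y\le1/2$. Integrating, we get

$$|H(x'+iy)|\le Cy^{-C}|H(z_0)|\exp\big(-c\Omega_0(\tfrac12-y)\big)\qquad(|x'-x|\le2,\ 0<y\le\tfrac12).$$

For $|x'-x|\le1$, the factor $y^{-C}$ can be dropped after reducing $c$. To see this for $y\le1/8$, average the subharmonic function $\log|H|$, which is even in $y$, over a disc of radius $1/8$.

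Take an atom $x_j$ within distance 1 of $x$. Since $V$ has a double zero there,

$$V(\alpha(z_0))=\int_{x_j}^{z_0}\big(\alpha(z_0)-\alpha(\zeta)\big)H(\zeta)\alpha'(\zeta)\,d\zeta .$$

Integrate along the real axis to $x$, and then vertically. The real part of the path is negligible by the last bound. On the vertical part, substitute $\zeta=z_0-i\sigma/\Omega_0$. Step 1 gives $H(\zeta)/H(z_0)\to\exp(-\sigma)$, and dominated convergence yields

$$V(\alpha(z_0))=-(1+o(1))\,w^2\Omega_0^{-2}H(z_0).\tag{11}$$

*Step 3: the phase mismatch.* Define

$$\tilde\Psi(x)=\int_0^{1/2}\log|V(\alpha(x+iy))|\,dy+\int_{1/2}^1\log|H(x+iy)|\,dy .$$

Outside a finite set, $\tilde\Psi'(x)$ is the increment of $\arg(V\circ\alpha)$ on $[x,x+i/2]$ plus the increment of $\arg H$ on $[x+i/2,x+i]$. We now use $V\ge0$ at the bottom, (11) in the middle, and (7) at the top. They give

$$\operatorname{dist}\big(\tilde\Psi'(x),\,-\tfrac\pi2+2\pi\mathbb Z\big)\le\tfrac\pi4+o(1).$$

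So either $\tilde\Psi'\le-\pi/4+o(1)$ or $\tilde\Psi'\ge5\pi/4-o(1)$.

For $x<x'$, apply the argument principle to $V\circ\alpha$ on $[x,x']\times[0,\frac12]$ and to $H$ on $[x,x']\times[\frac12,1]$, and add the results. The middle sides cancel up to $o(1)$, by (11). Each atom is a double zero of $V$, which offsets the winding at its branch point. Any further zeros contribute positively. Hence

$$\tilde\Psi'(x')\ge\tilde\Psi'(x)-\tfrac\pi2-o(1).$$

So $\tilde\Psi'$ never passes from positive to negative. As $\tilde\Psi\le P$, it follows that $\tilde\Psi\le-c\ell$ on an interval of length $c\ell$. Finally, Lemma 8(ii) and (iv) give $\tilde\Psi\ge C\Psi-P$. ∎

**Proof of Theorem 2:** *Upper bound.* Let $w_q$ be the value of $w$ at the price $q$. Every regular atom has $d\le P/w_q$: this is Lemma 6(ii) for flat atoms, and the others have $d\le\beta^{-2}$. By Lemma 8(i), a unit interval containing a regular atom contains at most $P/w_q$ atoms. The regular atoms are covered by $C/w_q$ unit intervals. Hence $N_\beta[0,q]\le P/w_q^2$.

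*Lower bound.* Fix $q'\in(p,q)$, and take the interval given by Lemmas 5 and 7. Choose generic points $x_1$ and $x_2$ in its first and last thirds. Since $|\Psi|\le P/w$, we can arrange that $A(x_2)\le P/w$. Also $A(x_1)\ge-P$. For the interval $[x_1,x_2]$, (8) then gives $Z\le2N+P/w$.

Let $g$ be smooth and supported in $(x_1,x_2)$, with $0\le g\le1$, $\int g\ge c\ell$ and $|g''|\le C\ell^{-2}$. Apply Green's identity in $|y|<1$ to $\log|H|$ and $g(x)(1-y^2)/2$. The second function vanishes on the boundary, so the logarithmic singularities there contribute nothing. We get

$$-2\int g\Psi\le\pi Z-2\int g(x)\log|H(x+i)|\,dx+\iint|g''|\,\big|\log|H|\big|\,dx\,dy .$$

The left side is at least $c\ell^2$. The middle term on the right is nonpositive by (7). The last term is at most $P/w$, by Lemmas 6(ii) and 8(ii). Since $\gamma<1/8$, we have $P/w=o(\ell^2)$. Therefore

$$N_\beta[p,q]\ge N\ge c\ell^2\ge w^{4\gamma-2}/P .$$

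By Lemma 1(i), $\liminf\beta\log N_\beta[p,q]\ge(2-4\gamma)I(\Lambda f(q')/2)$. Now let $\gamma\downarrow0$ and $q'\uparrow q$. ∎

## Appendix B

**Proof of Lemma 1:** Successive weights in (1) have ratio $1/(\rho+n\beta)$. Hence $\beta n$ concentrates at $(1-\rho)^+$, with all exponential moments bounded, uniformly for $\rho$ in compact subsets of $(0,\infty)$. For complex $\xi$,

$$\frac{D(\rho)}{D(\rho+\beta\xi)}=\mathbb E_\rho\prod_{j\le n}\Big(1+\frac{\beta\xi}{\rho+j\beta}\Big)^{-1}.$$

For bounded $\xi$, the product equals $(1+\beta n/\rho)^{-\xi}(1+O(\beta))$. Flow balance gives $T=1-\beta\,\mathbb E_\rho n$. Estimating the largest weight in (1) by a Riemann sum, we arrive at the locally uniform limits

$$\frac{D(\rho+\beta\xi)}{D(\rho)}\to\min\{\rho,1\}^{-\xi},\qquad\beta\log D(\rho)\to-I(\rho),\qquad T(\rho)\to\min\{\rho,1\}.\tag{12}$$

Put $G=-\log(1-D)$. Differentiating (1) gives $D'/D=\mathbb E_\rho\sum_{j\le n}(\rho+j\beta)^{-1}$, so $G'\ge D/(\rho+\beta)$. It also shows that $\mathbb E_\rho n$ has negative derivative, so $0<T'\le1$. Part (i) follows.

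*Part (ii).* A served fraction is at most $1/\lambda_i$. On $J$, it exceeds $1/\Lambda+c$ when $\lambda_i\le1/2$. So both $\lambda_i$ are bounded away from zero for $a,b\in J$. Whenever both are positive, the split solves

$$a-b=G(\rho_2)-G(\rho_1),\qquad\rho_2=2\rho_0(b)-\rho_1\exp(a-b).\tag{13}$$

The total throughput is $Q=\Lambda\exp(-a-G(\rho_1))=\Lambda\exp(-b-G(\rho_2))$. Put $R_i=T'(\rho_i)/G'(\rho_i)$. Differentiating these identities and $Q=T(\rho_1)+T(\rho_2)$ gives

$$\kappa=\frac{R_1R_2}{Q+R_1+R_2},\qquad\vartheta=\frac{QR_1}{Q+R_1+R_2}.$$

This proves the symmetry and the bounds. It also proves monotonicity, since at a corner split $\tau$ is $0$ or $T(\Lambda\exp(-a))$.

If $b-a\ge c$, then $D(\rho_1)\ge c$, so $R_1\le C$ and $T(\rho_1)\to1$. Since $Q\le2-c$, this gives $\rho_2\le1-c$. Hence $R_2\to\infty$ and $\vartheta\to0$.

*Part (iii).* Let $\bar D=\max_iD(\rho_i)$. By (13), $|a-b|\asymp|D(\rho_1)-D(\rho_2)|$. If $|a-b|\le\beta^2$, then $\rho_0(b)$ lies between $\rho_1$ and $\rho_2$ up to $O(\beta^2)$. Hence $\bar D\ge c\Delta$ always, and $\bar D\asymp\Delta$ when $|a-b|\le\beta^2$.

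Regard $E=G(\rho_1)-G(\rho_2)+a-b$ as a function of $\rho_1$. Its derivative at the solution is at least $c\bar D$. By (12), the $G$-terms remain $O(\bar D)$ under complex increments of size $\beta$. So $|E|\ge c\beta^2\bar D$ on a circle of radius $c\beta^2$ about the solution. The increments allowed in (iii) change $E$ by $O(\beta^3\bar D)$. Rouché's theorem gives the extension, and Cauchy's estimates give the derivative bounds.

*Part (iv).* Here $\bar D$ is exponentially small, so $\rho_i\le1-c$. By (12), $G'(\rho_i)\asymp D(\rho_i)/\beta$ and $T'(\rho_i)\to1$. Thus $\kappa\asymp\min_iR_i\asymp\beta/\Delta$.

Rouché's theorem now applies on a circle of radius $c\beta$, for increments of $a$ up to a small multiple of $\Delta$. These change $\tau$ by $O(\beta)$, which bounds $\partial_a^2\tau$. Finally, $\partial_a\kappa=-\partial_a^2\tau-\partial_a\vartheta$, and $|\partial_a\vartheta|\le P/\Delta=o(\beta/\Delta^2)$. ∎

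**Proof of Lemma 2:** We work over a slightly larger interval than $J$.

*Branch points.* Let $b$ be complex and within $\beta^2$ of the interval, and evaluate $w$ and $\nu$ at $\operatorname{Re}b$. Put $\rho_1=\rho_0(b)+\beta\xi/\nu$. For bounded $\xi$, (13) is a contraction in $a$ on $|a-b|\le\beta^2$. By (12), its solution satisfies, locally uniformly in $\xi$,

$$(a-b)/w\to-\sinh\xi,\qquad\tau=\rho_1+O(w).$$

By Hurwitz's theorem, the map $\xi\mapsto a$ has one simple critical point near each of $\mp i\pi/2$. The critical values $s_\pm(b)=b\pm(i+o(1))w$ are holomorphic in $b$. Cauchy's estimate gives $s_\pm'=1+o(1)$.

The inverse map $\xi(a)$ converges to $-\operatorname{arcsinh}((a-b)/w)$. Near $s_\pm(b)$ it is a holomorphic function of $\sqrt{(a-s_\pm(b))/w}$, and it converges uniformly as such.

Since the equations are real, $s_-(\bar b)=\overline{s_+(b)}$. The critical points are given by

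$$G'(\rho_1)\exp(b)+G'(\rho_2)\exp(a)=0.$$

This condition is invariant under exchanging the platforms, which sends $\xi$ to $-\xi+o(1)$. Hence $s_-=s_+^{-1}$, and $\iota(a)=s_+(\bar a)$ is an antiholomorphic involution.

*The coordinate.* We construct an analogue of a Fatou coordinate for $s_+$. On each vertical line, exactly one nearby point satisfies $\operatorname{Im}\iota(a)=\operatorname{Im}a$, and its height is $(\frac12+o(1))w$. This point is fixed by $\iota$. Indeed, if $\iota(a)=a+h$ with $h$ real, then $-h=\iota(a+h)-\iota(a)=(1+o(1))h$. These fixed points form an analytic arc $\Gamma$.

Let $t$ map the quadrilateral between the real interval and $\Gamma$ conformally onto a rectangle of height $1/2$ with real base. Schwarz reflection in the real axis and in $\Gamma$ gives

$$t(s_+(a))=t(a)+i .$$

Iterating extends $t$ above and below $J$ to any fixed multiple of the height $w$, with $|\operatorname{Im}t|\le2|\operatorname{Im}a|/w+1$. So the functions $u\mapsto t(b+wu)-t(b)$ form a normal family. Each limit is entire with imaginary part of linear growth, hence linear. It fixes 0 and commutes with translation by $i$, so it is the identity.

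This gives the inverse $\alpha$, the estimate of $\alpha'$, and the exact relation $\alpha(t(b)\pm i)=s_\pm(b)$. Formula (5) follows by differentiating $\xi(a)$ twice. For large $|z-t(b)|$, holomorphy follows from Lemma 1(iii)–(iv). ∎

**Lemma 8.** *For $x$ at bounded distance from the convex hull of the atoms:*

*(i) On $[x-5,x+5]$, we have $d\le Cd(x)$, and there are at most $Cd(x)$ atoms.*

*(ii) $\int_0^1\log^+|H(x+iy)|\,dy\le P$ and $\Psi(x)\le P-cd(x)$.*

*(iii) Suppose $x$ is generic and at distance at least $\delta\in(0,\frac12)$ from all atoms. Then $|\Psi(x)|$ and the variation of $\arg H$ on $[x,x+i]$ are at most $C\delta^{-C}d(x)$.*

*(iv) $\int_0^{1/2}\log|V(\alpha(x+iy))|\,dy\ge-Cd(x)$.*

**Proof of Lemma 8:** We use a standard consequence of Jensen's formula and the Borel–Carathéodory inequality. Let $h$ be holomorphic with $|h|\le1$ on a disc $4B$, and suppose $\max_B|h|\ge\exp(-d)$ with $d\ge1$. Then $h$ has $O(d)$ zeros in $3B$. On any segment in $2B$ of length comparable to the radius, the mean of $|\log|h||$ and the variation of $\arg h$ are $O(d)$. In particular, the hypothesis passes to a neighbouring disc of comparable size, with $Cd$ in place of $d$.

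Recall that $d(x)\ge\log K=C/\beta$. A bounded chain of discs, together with Rolle's theorem, gives (i).

For (iii), $H$ is holomorphic in the strip $|y|<1$ and within distance $\delta/2$ of $x+i$. A chain of $O(\log(1/\delta))$ shrinking discs therefore covers the segment.

For (iv), Cauchy's estimate gives $|V\circ\alpha|\ge cw^2\max_{[x-1,x+1]}|H|$ somewhere within distance $1/8$ of $[x-1,x+1]$. We then apply a bounded chain to $V\circ\alpha$.

For (ii), the bound $|H|\le K(1-y)^{-3/2}$ gives the first claim. The two-constants theorem gives $\log|H(x+iy)|\le P-cd(x)$ for $0\le y\le1/2$, and the second claim follows. ∎
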